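# A SHORT PROOF OF VARADARAJAN'S THEOREM ON SAMPLE PROBABILITY DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## 0. Summary

Take independent observations $\xi_1,\xi_2,\ldots$ with a common Borel distribution $\mu$ on an arbitrary metric space, and let $\mu_n$ be the sample distribution of the first $n$. Varadarajan (1958b) proved the following theorem.

*The measures $\mu_n$ converge weakly to $\mu$ with probability one exactly when the observations are strongly measurable. Otherwise the probability of convergence is zero.*

This note proves the whole statement from the definitions, by one construction. The first $k$ members of a list of balls cut the space into finitely many cells. Choosing a point in each cell gives strong measurability. Taking the infimum of a function on each cell gives weak convergence. No theorem on weak convergence is used, and there is no change of metric or passage to a subspace. The only probabilistic input is the strong law for coin tossing, whose proof is included. Section 3 credits the classical ideas involved and compares the argument with earlier ones.

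## 1. Definitions and remarks

Throughout, $(\Omega,\mathcal S,P)$ is a probability space and $(\mathfrak M,d)$ is a metric space, assumed neither separable nor complete. As in the proof of Varadarajan (1958b), *almost surely* and *with probability one* mean outside some $N\in\mathcal S$ with $P(N)=0$.

Measurability of a mapping $\Omega\to\mathfrak M$ refers to the Borel sets of $\mathfrak M$. A measurable mapping is *simple* if it takes finitely many values, and *strongly measurable* if it is almost surely the limit of a sequence of simple mappings.

We fix independent measurable mappings $\xi_1,\xi_2,\ldots$, each with distribution $\mu$, and put
$$\mu_n^w=\frac1n\sum_{i=1}^n\delta_{\xi_i(w)}\qquad(w\in\Omega).$$
*Weak convergence*, written $\mu_n^w\Rightarrow\mu$, means that $\int g\,d\mu_n^w\to\int g\,d\mu$ for all bounded continuous $g:\mathfrak M\to\mathbb R$. The difficulty is to find one null set that serves for every $g$.

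## 2. The theorem

The first lemma is the construction.

**Lemma 1:** *Let $D\subset\mathfrak M$ be countable and non-empty. There is a sequence of finite partitions of $\mathfrak M$ into non-empty Borel sets, called cells, such that*
$$\operatorname{diam}A_k(x)\to0\quad\text{for every }x\in\overline D,\tag{1}$$
*where $A_k(x)$ is the cell of the $k$-th partition containing $x$.*

*Proof:* List as $B_1,B_2,\ldots$ the open balls with centre in $D$ and radius $1,\frac12,\frac13,\ldots$, allowing repetitions. Put two points in the same cell of the $k$-th partition when they belong to exactly the same balls among $B_1,\ldots,B_k$. This gives at most $2^k$ cells, all Borel. Given $x\in\overline D$ and an integer $m\ge1$, some $B_j$ of radius $1/m$ contains $x$, and then $A_k(x)\subset B_j$ for all $k\ge j$. ∎

The second lemma is Borel's strong law, with the usual fourth-moment proof going back to Cantelli.

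**Lemma 2:** *For each Borel set $A$, $\mu_n^w(A)\to\mu(A)$ almost surely.*

*Proof:* The variables $Y_i=1_A(\xi_i)-\mu(A)$ are independent, with mean zero and $|Y_i|\le1$. So $E(Y_iY_jY_kY_l)=0$ unless the indices are equal in pairs, which happens for at most $3n^2$ quadruples from $\{1,\ldots,n\}$. Hence $\sum_n(\mu_n^w(A)-\mu(A))^4$ has expectation at most $\sum_n3/n^2<\infty$, and its terms tend to zero almost surely. ∎

**Theorem** (Varadarajan, 1958b): *$\mu_n^w\Rightarrow\mu$ almost surely if and only if the $\xi_i$ are strongly measurable. If they are not, convergence holds for no $w$. In particular, the probability of convergence is zero or one.*

*Proof:* For the 'only if' part, suppose merely that $\mu_n^w\Rightarrow\mu$ for one $w$. Let $D=\{\xi_1(w),\xi_2(w),\ldots\}$. The bounded continuous function $\min\{1,d(\cdot,D)\}$ has integral zero under every $\mu_n^w$, and hence under $\mu$. It is positive off $\overline D$, so $\mu(\overline D)=1$. Choose a point in each cell of Lemma 1, and let $s_k(x)$ be the point chosen in $A_k(x)$. The mappings $s_k(\xi_i)$ are simple. By (1) they converge to $\xi_i$ whenever $\xi_i\in\overline D$, hence almost surely. Thus every $\xi_i$ is strongly measurable.

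For the 'if' part, take simple mappings converging almost surely to $\xi_1$, and let $D$ be the countable set of all their values. Then $\mu(\overline D)=P(\xi_1\in\overline D)=1$. Lemma 1 provides countably many cells in all. By Lemma 2, therefore, for every $w$ outside a single null set we have $\mu_n^w(A)\to\mu(A)$ for all cells $A$. Fix such a $w$.

Given a bounded continuous $g$, put
$$g_k(x)=\inf_{y\in A_k(x)}g(y).$$
Then $g\ge g_k$, and $g_k$ is a finite linear combination of indicators of cells. Consequently
$$\liminf_{n\to\infty}\int g\,d\mu_n^w\ \ge\ \lim_{n\to\infty}\int g_k\,d\mu_n^w\ =\ \int g_k\,d\mu.\tag{2}$$
By (1) and continuity, $g_k\to g$ on $\overline D$. Since $|g_k|\le\sup|g|$, the right side of (2) tends to $\int g\,d\mu$ by bounded convergence. So $\liminf_n\int g\,d\mu_n^w\ge\int g\,d\mu$. The same inequality for $-g$ now gives $\int g\,d\mu_n^w\to\int g\,d\mu$. Hence $\mu_n^w\Rightarrow\mu$.

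Lastly, the first part needed convergence at only one $w$. Without strong measurability the set of convergence is therefore empty. ∎

## 3. Concluding remarks and earlier proofs

**Sources of the ideas.** Bounding a function by step functions is Darboux's method. Weyl (1916) used it for uniformly distributed sequences, and the same principle underlies bracketing proofs of Glivenko–Cantelli theorems (Blum, 1955). Partitions are also a familiar tool for weak convergence in metric spaces (Billingsley and Topsøe, 1967). The two choices of $D$ above are Varadarajan's, and he too obtains simple mappings by choosing points in the members of a partition.

What this note offers is the reduction of both implications to the pointwise property (1). The cells need not be uniformly small or have null boundaries, and there is no remainder set whose measure must be estimated.

**Comparison.** The shortest earlier proofs known to me follow one of two routes.

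The first applies the strong law to a countable class of continuous functions that determines weak convergence. Varadarajan (1958b) takes this class from a companion paper (1958a). Dudley (2002, Theorem 11.4.1) obtains one from a totally bounded metric and the separability of a space of functions. Ambrosio, Gigli and Savaré (2008, Section 5.1) give an explicit class of Lipschitz functions. The route remains in use (Dehling, Giraudo and Volný, 2023). It requires constructing the class, proving that it determines convergence, and transferring the result from a separable support to $\mathfrak M$.

The second route is the closest to the present proof. It applies the strong law to finite unions from a countable base and then uses the portmanteau theorem. The underlying criterion is in Billingsley (1999, Section 2) and Sagitov (2020, Theorem 2.3). Written out from the definitions, a proof of the full theorem along this route has four steps besides finding $D$, listing the balls and applying the strong law:

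1. Exhaust each open set $G$, up to a $\mu$-null set, by finite unions of balls, to obtain $\liminf_n\mu_n^w(G)\ge\mu(G)$.
2. Express the integral of a non-negative $g$ through the measures of the sets $\{g>t\}$.
3. Apply Fatou's lemma in $t$.
4. For the converse, construct simple approximations separately, by nearest-point maps or by Varadarajan's truncation and Borel–Cantelli argument.

Here the inequality (2), followed by one limit in $k$, replaces steps 1–3. Step 4 reduces to choosing points in cells that are already at hand. This is the sense in which the proof is simpler.

**What the proof uses.** In the 'if' part, continuity of $g$ was needed only at $\mu$-almost every point. The same null set therefore serves for all bounded Borel functions that are continuous $\mu$-almost everywhere. Independence entered only through Lemma 2, so the theorem holds for every identically distributed sequence satisfying the conclusion of that lemma.

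Varadarajan ends by asking whether a measurable mapping can fail to be strongly measurable. That question is tied to the existence of real-valued measurable cardinals (Marczewski and Sikorski, 1948). The proof above needs no assumption about its answer.
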